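\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=black]{hyperref}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\counterwithin{table}{section}

\title{Lower bounds for the multiobjective steepest descent subproblem\\
that grow with the number of weakly smooth convex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower complexity bounds for deterministic methods that take their search directions from the multiobjective steepest descent subproblem, with arbitrary step-sizes, momentum and memory. The problems are unconstrained, have sufficiently high dimension, and have $m$ convex objectives with $\nu$-H\"older continuous gradients.
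For every fixed $m\ge2$, reducing the squared norm of the steepest descent direction to $\varepsilon$ requires $\Omega(\varepsilon^{-p})$ subproblems, where
$p=\frac{1}{4\nu}\bigl(1-(\frac{1-\nu}{1+3\nu})^m\bigr)$.
This holds even if the method sees all objective values and the gradient of every active objective, and may rescale the objectives within a fixed range.
For $\nu<1$, the exponent $p$ exceeds the optimal single objective exponent and increases with each additional objective. It tends to $m$ as $\nu\to0$.
When $m$ may grow with $1/\varepsilon$ and the method sees only the unscaled direction and the outcomes of linesearch tests, we raise the bound to $\varepsilon^{-1/(2\nu)}$ up to a polylogarithmic factor. In this second class, the proximal gradient method of Miyazaki, Ito and Yagishita is therefore optimal up to that factor for every $\nu\in(0,1]$.
\end{abstract}

\section{Introduction}\label{sec:intro}

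Descent methods for multiobjective optimization decrease several functions at once without fixing weights in advance. Many of them rest on the steepest descent subproblem of Fliege and Svaiter \cite{fliege2000} (see also \cite{desideri2012}), which replaces the gradients at the current point by the shortest vector in their convex hull. They differ in how they turn these vectors into steps.

We study how fast any such method can be on the problem
\begin{equation}\label{prob}
\begin{array}{ll}
\text{minimize} & F(x)=(f_1(x),\ldots,f_m(x))^\top\\
\text{subject to} & x\in\RR^n,
\end{array}
\end{equation}
where each $f_i$ is convex and \emph{weakly smooth}, meaning that $\nabla f_i$ is H\"older continuous with an exponent $\nu\in(0,1]$. This is the composite problem of \cite{tanabe2019,miyazaki2026} with zero nonsmooth parts. We write $v(x)$ for the shortest vector in the convex hull of $\nabla f_1(x),\ldots,\nabla f_m(x)$.

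\paragraph{Related works}

For Lipschitz continuous gradients, Tanabe et al.\ \cite{tanabe2023rates} proved an $O(1/k)$ rate for the multiobjective proximal gradient method (PGM), measured by a merit function $u_0$. Miyazaki, Ito and Yagishita \cite{miyazaki2026} gave a linesearch that adapts to weak smoothness. On \eqref{prob}, their PGM reaches $\frac12\|v(x)\|^2\le\varepsilon$ in $O(\varepsilon^{-1/(2\nu)})$ iterations. This exponent is unbounded as $\nu\to0$. For a single objective such growth is avoidable, since Pelleriti et al.\ \cite{pelleriti2026} reach the same accuracy with $O(\varepsilon^{-1/(1+3\nu)})$ gradients.

One may hope to close this gap by a better use of the vectors $v(x^k)$. They have been combined with inertia \cite{attouch2015}, Nesterov's extrapolation \cite{elmoudden2021}, conjugate gradient updates \cite{lucambio2018} and objective-wise scaling \cite{chen2023}. However, as noted in \cite{sonntag2022}, the accelerated rate in \cite{elmoudden2021} assumes that the multipliers of the subproblem eventually stay fixed. The accelerated methods of \cite{tanabe2023acc,sonntag2022} avoid this assumption by solving a different subproblem. Sampaio \cite{sampaio2025} obtained lower bounds for smooth multiobjective problems by embedding hard single objective instances, so the exponents there do not depend on $m$.

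\paragraph{Contribution of this research}

We show that the loss comes from the subproblem itself. Both results concern deterministic methods on problems of sufficiently high dimension. Definition~\ref{def:method} gives the precise models, and Table~\ref{table:works} compares the bounds.
\begin{itemize}
\item For each fixed $m\ge2$, Theorem~\ref{Thm:fixed} shows that $\Omega(\varepsilon^{-p_m(\nu)})$ subproblems are needed to reach $\frac12\|v(x)\|^2\le\varepsilon$, where
\begin{equation}\label{eq:pm}
p_m(\nu):=\frac{1+\vartheta+\cdots+\vartheta^{m-1}}{1+3\nu}=\frac{1-\vartheta^m}{4\nu},
\qquad \vartheta:=\frac{1-\nu}{1+3\nu}.
\end{equation}
The method may evaluate all objectives and their directional derivatives, read the gradients that are active in the subproblem, and rescale the objectives within a fixed range. The number $p_1(\nu)$ is the single objective exponent, whereas $p_m(\nu)\to m$ as $\nu\to0$. Thus, for small $\nu$, the lower bound is close to the $m$-th power of the single objective complexity.

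\item When $m$ may grow with the budget of the method, Theorem~\ref{Thm:many} gives the lower bound $\varepsilon^{-1/(2\nu)}$ up to a polylogarithmic factor. Here the method sees $v(x)$ and the outcomes of tests that are imposed on all objectives alike, such as Armijo or Wolfe conditions. The PGM of \cite{miyazaki2026} is such a method, so its exponent is optimal in this class for every $\nu\in(0,1]$.
\end{itemize}
Both theorems also bound the merit function $u_0$ from below.

Several ingredients are classical. The maximum of shifted coordinates and the resisting oracle go back to Nemirovski and Yudin \cite{nemirovski1983}; we use them with smoothing as in \cite{guzman2015} and with the chain formalism of \cite{carmon2020}. Inserting one chain between the links of another is known from lower bounds for min-max problems \cite{li2021}. Conformal maps are a standard source of lower bounds for Krylov methods \cite{driscoll1998,azizian2020}. Our first construction adds a hierarchy in which each objective keeps all later ones inactive. The second realizes a rotating vector field as the steepest descent direction of convex, weakly smooth functions.

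Section~\ref{sec:pre} fixes the problem class and the oracles. Section~\ref{sec:lower} proves the two bounds and compares them with known upper bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We write $[1:m]:=\{1,\ldots,m\}$ and $t_+:=\max\{t,0\}$. All norms are Euclidean and the initial point is $x^0=0$. Weak smoothness with exponent $\nu\in(0,1]$ and coefficient $M>0$ means
\begin{equation}\label{eq:Hol}
\|\nabla f_i(x)-\nabla f_i(y)\|\le M\|x-y\|^\nu,\qquad \forall x,y\in\RR^n,\ \forall i\in[1:m].
\end{equation}
Integration along a segment then gives
\begin{equation}\label{eq:descent}
f_i(y)\le f_i(x)+\nabla f_i(x)^\top(y-x)+\frac{M}{1+\nu}\|y-x\|^{1+\nu}.
\end{equation}

\paragraph{Pareto optimality and merit functions}

A point $x$ is \emph{weakly Pareto optimal} if no $y$ satisfies $f_i(y)<f_i(x)$ for all $i$. For $\ell>0$, the steepest descent subproblem is
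\[
d_\ell(x):=\argmin_{d\in\RR^n}\Bigl[\max_{i\in[1:m]}\nabla f_i(x)^\top d+\frac\ell2\|d\|^2\Bigr].
\]
The merit functions of \cite{tanabe2024} are $w_\ell(x)$, the negative of its optimal value, and
\[
u_0(x):=\sup_{y\in\RR^n}\min_{i\in[1:m]}\bigl(f_i(x)-f_i(y)\bigr).
\]
By duality, $d_\ell(x)=-v(x)/\ell$ and $\ell w_\ell(x)=\frac12\|v(x)\|^2$. Hence $v(x)$ determines the solution of the subproblem for all $\ell$, and the criterion $\ell w_\ell(x)\le\varepsilon$ of \cite{miyazaki2026} reads $\frac12\|v(x)\|^2\le\varepsilon$.

For a scaling $s\in(0,\infty)^m$, let $v_s(x)$ be the shortest vector in the convex hull of the vectors $s_i\nabla f_i(x)$. A vector $g$ in this hull equals $v_s(x)$ if and only if
\begin{equation}\label{eq:minnorm}
s_i\nabla f_i(x)^\top g\ge\|g\|^2,\qquad\forall i\in[1:m].
\end{equation}
We call $f_i$ \emph{active} if equality holds for $g=v_s(x)$. Every objective with a positive multiplier is active.

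We use the same assumption on the solution set as \cite{tanabe2023rates,miyazaki2026}.

\begin{assumption}\label{Asm}
Let $X^*$ be the set of weakly Pareto optimal points, and let $\Omega:=\{x\mid F(x)\le F(x^0)\}$.
\begin{enumerate}[(i)]
\item Every $x\in\Omega$ satisfies $F(x^*)\le F(x)$ for some $x^*\in X^*$.
\item $\displaystyle R:=\sup_{F^*\in F(X^*\cap\Omega)}\ \inf_{x\in F^{-1}(\{F^*\})}\|x-x^0\|^2\le D^2$.
\end{enumerate}
\end{assumption}

We denote by $\PP_m(\nu,M,D)$ the class of problems \eqref{prob} with $m$ convex objectives that satisfy \eqref{eq:Hol} and Assumption~\ref{Asm}.

\paragraph{Methods based on the subproblem}

\begin{definition}\label{def:method}
A \emph{method with budget $(K,T)$} is a deterministic algorithm that knows $n,m,\nu,M,D$, accesses $F$ only through the calls below, and outputs a point of $\RR^n$. It makes at most $K$ \emph{subproblem calls}. It may also make \emph{auxiliary calls}, each of which submits a nonempty list of vectors $y^1,\ldots,y^k\in\RR^n$; these lists contain at most $T$ vectors in total. The \emph{record} of $f_i$ in an auxiliary call consists of the numbers $f_i(y^j)$ and $\nabla f_i(y^j)^\top y^{j'}$ for $j,j'\in[1:k]$.
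\begin{enumerate}[(i)]
\item \emph{Weak oracle.} A subproblem call submits $x$ and receives $v(x)$. An auxiliary call also specifies a condition on records, and learns whether the records of all objectives satisfy it.
\item \emph{Strong oracle with range $\Lambda\ge1$.} A subproblem call submits $x$ and $s\in[1,\Lambda]^m$. It receives $v_s(x)$ and the index and gradient of each active objective. An auxiliary call receives the records of all objectives.
\end{enumerate}
\end{definition}

The submitted points are arbitrary and need not lie in the span of earlier directions. With finitely many linesearch trials, the strong oracle supports extrapolation of the vectors $v(x^k)$, conjugate gradient updates as in \cite{lucambio2018}, and safeguarded scalings computed from directional derivatives as in \cite{chen2023}. Solving the subproblem of course uses all $m$ gradients. The definition describes methods that then make no further use of the inactive gradients as vectors.

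The PGM of \cite{miyazaki2026} accepts the step $d_\ell(x)$ when
\[
f_i(x+d_\ell(x))-f_i(x)\le-w_\ell(x)+\frac{\varepsilon}{2\ell},\qquad\forall i\in[1:m].
\]
On \eqref{prob} it therefore needs only the weak oracle, with one subproblem call per iteration. By \cite[Lemma~3.1 and Theorem~3.2]{miyazaki2026}, for fixed $\nu,M,D$ it reaches $\ell w_\ell\le\varepsilon$ on $\PP_m(\nu,M,D)$ with $K=O(\varepsilon^{-1/(2\nu)})$, and its budget $(K,T)$ does not depend on $m$ or $n$.

Our hard problems are first built on an auxiliary Euclidean space $X$. Let $\tilde F\in\PP_m(\nu,M_0,D_0)$ be defined on $X$, and let $U:X\to\RR^n$ be a linear isometry. Put
\[
F(x):=\frac{MD^{1+\nu}}{M_0D_0^{1+\nu}}\,\tilde F(\tilde x),\qquad \tilde x:=\frac{D_0}{D}U^\top x .
\]
Since $U^\top$ is onto, $F\in\PP_m(\nu,M,D)$. With tildes marking the quantities of $\tilde F$, we have
\begin{equation}\label{eq:scaling}
\frac{\|v(x)\|}{MD^\nu}=\frac{\|\tilde v(\tilde x)\|}{M_0D_0^\nu},\qquad
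\frac{u_0(x)}{MD^{1+\nu}}=\frac{\tilde u_0(\tilde x)}{M_0D_0^{1+\nu}}.
\end{equation}
A call for $F$ is answered by a call for $\tilde F$: submitted vectors are mapped by $(D_0/D)U^\top$, returned vectors are mapped by a fixed multiple of $U$, and records are multiplied by a fixed constant. We say that the answers are \emph{transported by $U$}. The next lemma is the usual resisting oracle argument \cite{nemirovski1983,carmon2020}.

\begin{lemma}\label{Lem:rot}
Let $V_0\subset\cdots\subset V_K$ be subspaces of $X$, and let $n\ge\dim X+K+T+1$. Fix a rule for answering calls on $X$ such that, for $k<K$, all vectors returned by a subproblem call at a point of $V_k$ lie in $V_{k+1}$. Then, for every method with budget $(K,T)$ on $\RR^n$, there is an isometry $U$ with the following property. When the answers are transported by $U$, we have $U^\top x\in V_K$ for the point $x$ of every subproblem call and for the output.
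\end{lemma}
\begin{proof}
Define $U$ on $V_0$ arbitrarily. When the $(k+1)$-th subproblem call is submitted, extend $U$ from $V_k$ to $V_{k+1}$ so that the image of $V_{k+1}\cap V_k^\perp$ is orthogonal to all vectors submitted so far. When the method stops, extend $U$ to $X$ in the same way, counting the output as a submitted vector. These extensions exist because at most $K+T+1$ vectors are submitted.

If a vector $x$ is submitted while $U$ is defined only on $V_k$, then $x$ is orthogonal to $U(V_k^\perp)$. Thus $U^\top x$ lies in $V_k$ and is determined by the part of $U$ that is already fixed. Every answer can therefore be computed when it is due, and it agrees with the final $U$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

We first treat a fixed number of objectives. The variables are the nodes of a tree with $m$ levels, and the $l$-th objective is the first one that can reveal new coordinates of level $l$. We arrange for this objective to be inactive while a lower level has unfinished work. Each new coordinate creates a fresh subtree of such work, so the costs of the levels multiply.

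Fix $m\ge2$, $\Lambda\ge1$, $\nu\in(0,1]$ and $K\ge1$. The following constants depend only on $m$ and $\Lambda$:
\[
a:=2\Lambda,\qquad c_l:=\tfrac14(8a)^{-l}\quad(0\le l<m),\qquad \gamma:=c_{m-1},\qquad c_m:=-\gamma,\qquad \omega:=\frac{\gamma^2}{16a^m}.
\]
With $\vartheta$ from \eqref{eq:pm} and $\vartheta^0:=1$, let $\beta\ge1$ solve $\beta^{1+\vartheta+\cdots+\vartheta^{m-1}}=K$, and put
\[
b_j:=\bigl\lceil2\beta^{\vartheta^{m-j}}\bigr\rceil\quad(j\in[1:m]),\qquad
\tau_m:=1,\qquad \tau_j:=\frac{\omega\,\tau_{j+1}}{3b_j^{3/2}b_{j+1}^{1/2}}\quad(j<m).
\]

Consider the rooted tree whose root has level $m+1$ and in which each node $q$ of level $j+1\ge2$ has $b_j$ children $(q,1),\ldots,(q,b_j)$ of level $j$. The space $X$ consists of the pairs $(t,y)$, where $t\in\RR$ and $y$ has one coordinate $y_q$ for each node other than the root. Number these nodes $1,2,\ldots$ in depth-first order, so that a node is followed by its descendants and then by its next sibling. Let
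\[
V_k:=\{(t,y)\in X\mid y_q=0\text{ for all nodes $q$ with number greater than }k\}.
\]
The last child of the root has number at least $1+(b_m-1)b_{m-1}\cdots b_1$, which exceeds $K$.

Set $z_q:=y_q/\tau_j$ for a node $q$ of level $j\le m$, and $z_q:=1$ for the root. The \emph{residual} of a node $(q,i)$ of level $j$ is
\[
r_{(q,i)}(y):=3b_jz_q-z_{(q,i)}-2i .
\]
Let $r^j(y)$ be the vector of residuals of level $j$. We call this level \emph{saturated} at $y$ if some entry of $r^j(y)$ is at least $1$. On $V_K$ the last child of the root has residual $b_m$, so level $m$ is saturated there. Define
\[
\varphi_j(y):=\sqrt{b_j}\,\tau_j\max_{\pi\in\Pi_j}\Bigl\{\pi^\top r^j(y)-\frac12\|\pi\|^2\Bigr\},\qquad
\Pi_j:=\Bigl\{\pi\ge0\ \Big|\ \sum_q\Bigl(\sum_{i=1}^{b_j}\pi_{(q,i)}\Bigr)^2\le1\Bigr\},
\]
where $q$ runs over the nodes of level $j+1$. The objectives are
\begin{equation}\label{eq:fl}
f_l(t,y):=-c_lt+\sum_{j=1}^la^{l-j}\varphi_j(y),\qquad l\in[1:m].
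\end{equation}
We regard $\nabla\varphi_j$ as a vector of $X$ with zero $t$-component.

\begin{lemma}\label{Lem:phi}
The following assertions hold for each $j\in[1:m]$.
\begin{enumerate}[(i)]
\item The function $\varphi_j$ is convex and nonnegative, and it vanishes where $r^j\le0$. Its gradient is $\nu$-H\"older continuous with coefficient $2\sqrt{b_j}\,\tau_j^{-\nu}$.
\item The gradient $\nabla\varphi_j(y)$ is supported on levels $j$ and $j+1$. Its block on level $j$ has norm at most $\sqrt{b_j}$, and at least $1$ if level $j$ is saturated. For $j<m$, its block on level $j+1$ has norm at most $\omega/\sqrt{b_{j+1}}$.
\item If $(t,y)\in V_k$ and no level below $j$ is saturated at $y$, then $\nabla\varphi_j(y)\in V_{k+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\varphi_j$ is a maximum of affine functions, and $0\in\Pi_j$. This gives the first sentence. The unique maximizer $\pi=\pi(y)$ is the projection of $r^j(y)$ onto the compact convex set $\Pi_j$. The linear part of $\tau_jr^j$ is the map $B$ given by
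\[
(By)_{(q,i)}=\frac{\omega}{\sqrt{b_jb_{j+1}}}\,y_q-y_{(q,i)},
\]
where the first term is absent for $j=m$. Hence $\|B\|\le\sqrt2$ and $\nabla\varphi_j(y)=\sqrt{b_j}\,B^\top\pi(y)$. The elements of $\Pi_j$ are nonnegative and have norm at most $1$, so $\Pi_j$ has diameter at most $\sqrt2$. Since projections are nonexpansive,
\[
\|\nabla\varphi_j(y)-\nabla\varphi_j(y')\|\le2\sqrt{b_j}\min\Bigl\{1,\frac{\|y-y'\|}{\tau_j}\Bigr\}\le2\sqrt{b_j}\,\tau_j^{-\nu}\|y-y'\|^\nu .
\]

(ii) The block on level $j$ is $-\sqrt{b_j}\,\pi$. The entry at a node $q$ of level $j+1\le m$ is $\omega b_{j+1}^{-1/2}\sum_i\pi_{(q,i)}$. Both upper bounds follow from $\pi\in\Pi_j$. If the quadratic constraint of $\Pi_j$ is slack at $\pi$, then $\pi$ is the positive part of $r^j(y)$, and all residuals are less than $1$. At a saturated level this constraint is therefore tight, and the Cauchy--Schwarz inequality gives $b_j\|\pi\|^2\ge1$.

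(iii) The gradient is supported on the nodes $(q,i)$ with $\pi_{(q,i)}>0$ and on their parents, which have smaller numbers. It suffices to show that such a node has number at most $k+1$. This is clear if $y_{(q,i)}\ne0$. Assume $y_{(q,i)}=0$. We show that $(q,i)$ is the first node or that the preceding node has a nonzero coordinate.

We stay in $\Pi_j$ if we decrease $\pi_{(q,i)}$ slightly, or if we move a small part of it to a sibling. The optimality of $\pi$ thus gives
\[
r_{(q,i)}\ge\pi_{(q,i)}>0,\qquad
r_{(q,i')}-r_{(q,i)}\le\pi_{(q,i')}-\pi_{(q,i)}<1\quad\text{for all }i'.
\]
If $i=1$, the first inequality gives $z_q>0$. Then either $q$ is the root and $(q,1)$ is the first node, or $q$ is the preceding node and $y_q\ne0$.

If $i>1$, the second inequality with $i'=i-1$ gives $z_{(q,i-1)}>1$. Suppose that a node $q'$ of level $l+1$, with $1\le l<j$, satisfies $z_{q'}>1$. Since level $l$ is not saturated, the last child of $q'$ satisfies
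\[
z_{(q',b_l)}>3b_lz_{q'}-2b_l-1>b_l-1\ge1 .
\]
By induction, the last node in the subtree of $(q,i-1)$ has a positive coordinate. This is the node that precedes $(q,i)$.
\end{proof}

The next lemma shows that a saturated level keeps $v_s$ away from zero and makes all later objectives inactive.

\begin{lemma}\label{Lem:mask}
Let level $j$ be saturated at $y$, let $s\in[1,\Lambda]^m$, and put $g:=v_s(t,y)$ for the objectives \eqref{eq:fl}. Then $\|g\|\ge c_{j-1}/2\ge\gamma/2$, and no objective $f_l$ with $l>j$ is active.
\end{lemma}
\begin{proof}
We can write $g=\sum_l\lambda_l\nabla f_l$ with $\lambda\ge0$ and $1\le\sum_l\lambda_l\le\Lambda$. The $t$-component of $g$ is $-\sum_l\lambda_lc_l$, and its $y$-component is
\[
\sum_{i=1}^m\mu_i\nabla\varphi_i,\qquad\text{where}\quad 0\le\mu_i:=\sum_{l\ge i}\lambda_la^{l-i}\le a^m .
\]
Suppose that $\sum_{l\ge j}\lambda_l\ge1/4$. Then $\mu_j\ge1/4$. By Lemma~\ref{Lem:phi}(ii), the block of $g$ on level $j$ has norm at least
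\[
\mu_j-a^m\omega\ge\frac18=\frac{c_0}2\ge\frac{c_{j-1}}2 .
\]
Otherwise $\sum_{l<j}\lambda_l\ge3/4$, and hence $\sum_l\lambda_lc_l\ge\frac34c_{j-1}-\frac14\gamma\ge c_{j-1}/2$. This proves the bound on $\|g\|$.

Now let $l>j$. From \eqref{eq:fl},
\[
f_l=af_{l-1}+(ac_{l-1}-c_l)\,t+\varphi_l .
\]
We estimate the derivatives of these three terms along $g$. By \eqref{eq:minnorm}, we have $a\nabla f_{l-1}^\top g\ge a\|g\|^2/\Lambda=2\|g\|^2$. Next, since $a\ge2$,
\[
|ac_{l-1}-c_l|\le(a+1)c_j=\frac{a+1}{8a}\,c_{j-1}\le\frac38\|g\| .
\]
Finally, Lemma~\ref{Lem:phi}(ii) shows that $|\nabla\varphi_l^\top\nabla\varphi_i|\le\omega$ for $|l-i|=1$, and that this product vanishes for $|l-i|\ge2$. Thus
\[
\nabla\varphi_l^\top g\ge-2a^m\omega=-\frac{\gamma^2}8\ge-\frac12\|g\|^2 .
\]
Adding the three estimates gives $\nabla f_l^\top g\ge\frac98\|g\|^2$. Since $s_l\ge1$ and $g\ne0$, the objective $f_l$ is not active.
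\end{proof}

\begin{theorem}\label{Thm:fixed}
For all $m\ge2$ and $\Lambda\ge1$, there is $c=c(m,\Lambda)>0$ with the following property. Let $\nu\in(0,1]$, $M,D>0$, $K\ge1$ and $T\ge0$, and let $n$ be sufficiently large in terms of $m$, $K$ and $T$. For every method with budget $(K,T)$ on $\RR^n$ that uses the strong oracle with range $\Lambda$, there is a problem in $\PP_m(\nu,M,D)$ on which its output $\hat x$ satisfies
\[
\|v(\hat x)\|\ge c\,MD^\nu K^{-\frac1{2p_m(\nu)}},\qquad
u_0(\hat x)\ge c\,MD^{1+\nu}K^{-\frac1{2p_m(\nu)}} .
\]
In particular, such a method can guarantee $\ell w_\ell(\hat x)\le\varepsilon$ only if $K\ge\bigl(c^2M^2D^{2\nu}/(2\varepsilon)\bigr)^{p_m(\nu)}$.
\end{theorem}
\begin{proof}
We first find $M_0$ and $D_0$ such that the problem \eqref{eq:fl} belongs to $\PP_m(\nu,M_0,D_0)$. Since $b_j\le3\beta^{\vartheta^{m-j}}$ and $(1+3\nu)\vartheta=1-\nu$, we have for $j<m$ that
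\[
\frac{\sqrt{b_j}\,\tau_j^{-\nu}}{\sqrt{b_{j+1}}\,\tau_{j+1}^{-\nu}}
=\Bigl(\frac3\omega\Bigr)^{\nu}\,b_j^{\frac{1+3\nu}2}\,b_{j+1}^{-\frac{1-\nu}2}\le\frac{27}\omega .
\]
By Lemma~\ref{Lem:phi}(i), every $f_l$ is convex and satisfies \eqref{eq:Hol} with $M_0:=2(27a/\omega)^m\sqrt{b_m}$.

Define $y^*$ recursively by $z^*_{(q,i)}=3b_jz^*_q$ for the nodes $(q,i)$ of level $j$. All its residuals are negative, so $\varphi_j(y^*)=0$ for all $j$. The block of $y^*$ on level $m$ has squared norm $9b_m^3$. Passing from level $j+1$ to level $j$ multiplies the squared norm by $\omega^2/b_{j+1}\le1/2$. Hence $\|y^*\|\le5b_m^{3/2}$.

Every point $(t,y^*)$ minimizes the nonnegative function $f_{m-1}+f_m$, so it is weakly Pareto optimal. Moreover, $F(t,y^*)\le F(t,y)$ for all $y$. This proves Assumption~\ref{Asm}(i).

Put $H(y):=\sum_{j=1}^m a^{m-j}\varphi_j(y)$. Passing from $(t,y)$ to $(t+H(y)/(2\gamma),\,y^*)$ decreases every objective by at least $H(y)/2$, because $c_l\ge\gamma$ for $l<m$ and $c_m=-\gamma$. Therefore
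\begin{equation}\label{eq:u0H}
u_0(t,y)\ge H(y)/2 .
\end{equation}
A weakly Pareto optimal point $(t,y)$ thus has $H(y)=0$, and so $F(t,y)=F(t,y^*)$. If it also lies in $\Omega$, then
\[
-c_1t\le f_1(0)=0,\qquad \gamma t\le f_m(0)=\varphi_m(0)\le3b_m^{3/2}.
\]
Since $\gamma\le1/64$, Assumption~\ref{Asm}(ii) holds with $D_0:=4b_m^{3/2}/\gamma$.

Next, let $(t,y)\in V_k$ with $k\le K$. Level $m$ is saturated, so there is a lowest saturated level $j$. By Lemma~\ref{Lem:mask}, only $f_1,\ldots,f_j$ can be active for a scaling in $[1,\Lambda]^m$. By Lemma~\ref{Lem:phi}(iii), their gradients lie in $V_{k+1}$, and then so does $v_s(t,y)$. Hence the strong oracle of \eqref{eq:fl} satisfies the hypothesis of Lemma~\ref{Lem:rot}. Note that $\dim X\le1+m3^mK$.

It remains to estimate the two measures on $V_K$. Lemma~\ref{Lem:mask} gives $\|v\|\ge\gamma/2$. Taking for $\pi$ the unit vector of the last child of the root gives $H\ge\varphi_m\ge\sqrt{b_m}(b_m-\frac12)\ge b_m^{3/2}/2$. By \eqref{eq:u0H}, we obtain $u_0\ge\gamma D_0/16$. Finally, $b_m\le3\beta$ and $\beta^{1+3\nu}=K^{1/p_m(\nu)}$ imply
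\[
M_0D_0^\nu\le\frac{72}\gamma\Bigl(\frac{27a}\omega\Bigr)^mK^{\frac1{2p_m(\nu)}} .
\]
The assertion follows from Lemma~\ref{Lem:rot} and \eqref{eq:scaling}.
\end{proof}

The problem \eqref{eq:fl} does not depend on the method; only the isometry $U$ does. Suppose that a method keeps its subproblem points and its output in the span of the vectors returned so far. Then these points stay in $V_K$ by induction, and no rotation is needed. For such methods the bound also holds with randomization and with any side information.

\subsection{A nearly tight bound for many objectives}\label{sec:many}

The exponent $p_m(\nu)$ is at most $1/(4\nu)$. We now reach the exponent $1/(2\nu)$ of \cite{miyazaki2026} by a different construction, for the weak oracle and a growing number of objectives. The oracle will return multiples of a linear field $y\mapsto Ay$, together with one extra coordinate. The eigenvalues of $A$ lie in a sector that is almost a half-plane, which leaves little room for acceleration.

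\begin{lemma}\label{Lem:sector}
Let $J\ge4$ and $\eta:=1/\ln J$. There are a number $\delta\ge1/(4J)$, a complex diagonal matrix $A$ and a unit vector $r$ with the following properties.
\begin{enumerate}[(i)]
\item Each diagonal entry $\lambda$ of $A$ satisfies $\delta\le|\lambda|\le5$ and $\operatorname{Re}\lambda\ge\eta|\lambda|$.
\item $\|P(A)r\|\ge1/e$ for every polynomial $P$ of degree at most $J$ with $P(0)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|\zeta|\ge1$, let $\Phi(\zeta):=-\zeta(1-1/\zeta)^{1+\eta}$, with the principal branch. This function is continuous, is holomorphic for $|\zeta|>1$, and satisfies $\Phi(\zeta)/\zeta\to-1$ at infinity. For $0<\theta<2\pi$,
\[
\Phi(e^{\mathrm i\theta})=\bigl(2\sin(\theta/2)\bigr)^{1+\eta}\,e^{\mathrm i(\theta-\pi)(1-\eta)/2}.
\]
On the unit circle we thus have $|\Phi|\le4$ and $\operatorname{Re}\Phi\ge\sin(\pi\eta/2)|\Phi|\ge\eta|\Phi|$. Put
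\[
\delta:=-\Phi(1+1/J)=\frac1{J(J+1)^\eta}\in\Bigl[\frac1{4J},1\Bigr],\qquad E:=\{\delta+\Phi(\zeta)\mid|\zeta|=1\}.
\]
Every $\lambda\in E$ satisfies the inequalities in (i).

Let $P$ be a complex polynomial of degree at most $J$. The function $\zeta^{-J}P(\delta+\Phi(\zeta))$ is bounded and holomorphic for $|\zeta|>1$. The maximum principle at $\zeta=1+1/J$ gives $|P(0)|\le e\max_E|P|$. By the separation theorem, the functional $P\mapsto P(0)/e$ lies in the convex hull of the compact set of functionals $P\mapsto\zeta P(\lambda)$ with $|\zeta|=1$ and $\lambda\in E$. Hence there are finitely many $\lambda_k\in E$ and weights $\mu_k\ge0$ with sum $1$ such that, for all such $P$,
\[
\frac{|P(0)|}e\le\sum_k\mu_k|P(\lambda_k)|\le\Bigl(\sum_k\mu_k|P(\lambda_k)|^2\Bigr)^{1/2}.
\]
Take $A:=\operatorname{diag}(\lambda_k)$ and $r_k:=\sqrt{\mu_k}$.
\end{proof}

Fix $K\ge2$ and apply Lemma~\ref{Lem:sector} with $J=2K$. Let $Y$ be the space on which $A$ acts, regarded as a real Euclidean space with the inner product $\langle y,y'\rangle:=\operatorname{Re}(y^*y')$. Let $j$ run over the nonnegative integers with $\rho_j:=2^j\delta\le5$. In this subsection, $y_j$ denotes the block of $y\in Y$ that belongs to the entries with $\rho_j\le|\lambda|<2\rho_j$. Then
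\begin{equation}\label{eq:blocks}
\|Ay_j\|\le2\rho_j\|y_j\|,\qquad\langle y_j,Ay_j\rangle\ge\eta\rho_j\|y_j\|^2 .
\end{equation}
The norm $N(y):=(\sum_j\rho_j^2\|y_j\|^2)^{1/2}$ satisfies $N(y)\le\|Ay\|\le2N(y)$. Define
\[
\kappa:=\frac\eta4,\qquad \Gamma:=\Bigl(\frac4\kappa+\frac8{\kappa\nu}\Bigr)^{1/2},\qquad
G(y):=N(y)^{\nu-1}\bigl(-\Gamma N(y),\,Ay\bigr)\in\RR\times Y,
\]
with $G(0):=0$. To each $q\in Y$ we attach a function on $\RR\times Y$:
\[
h_q(t,y):=\langle G(q),(t,y)\rangle+\frac{\Gamma^2}{\kappa(1+\nu)}\sum_j\rho_j^\nu\,\xi(y_j,q_j)_+^{1+\nu},
\qquad \xi(z,z'):=\|z\|-\|z'\|+\kappa\|z-z'\| .
\]
In view of \eqref{eq:minnorm}, the next lemma says that $v(t,y)=G(y)$ for any finite family of these functions that contains $h_y$.

\begin{lemma}\label{Lem:realize}
The following assertions hold for every $q\in Y$.
\begin{enumerate}[(i)]
\item The function $h_q$ is convex, $\nabla h_q(t,q)=G(q)$ for all $t$, and $\nabla h_q$ is $\nu$-H\"older continuous with coefficient $M_1:=45\,\Gamma^2/(\kappa\sqrt{1-4^{-\nu}})$.
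\item $\langle\nabla h_q(t,y),G(y)\rangle\ge\|G(y)\|^2$ for all $(t,y)\in\RR\times Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $j$ and write $\xi(z):=\xi(z,q_j)$ and $\psi:=\xi_+^{1+\nu}/(1+\nu)$. The function $\xi$ is convex and $2$-Lipschitz, so $\psi$ is convex. Since $\kappa\le1/4$, the triangle inequality gives
\begin{equation}\label{eq:xi}
\xi(z)\le2\min\{\|z\|,\|z-q_j\|\}.
\end{equation}
Hence $\psi$ is differentiable. Its gradient vanishes where $\xi\le0$, in particular at $q_j$. Elsewhere it equals
\[
\nabla\psi(z)=\xi(z)^\nu\Bigl(\frac z{\|z\|}+\kappa\frac{z-q_j}{\|z-q_j\|}\Bigr).
\]
Let $\|z-z'\|=\alpha$ and $\xi(z)\ge\xi(z')$. If $\xi(z')\le0$, then $\|\nabla\psi(z)-\nabla\psi(z')\|\le2(2\alpha)^\nu\le4\alpha^\nu$. Otherwise, we apply the inequality
\[
\Bigl\|\frac w{\|w\|}-\frac{w'}{\|w'\|}\Bigr\|\le2\min\Bigl\{1,\frac{\|w-w'\|}{\|w\|}\Bigr\}\le2\Bigl(\frac{\|w-w'\|}{\|w\|}\Bigr)^\nu
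\]
to both unit vectors. Together with \eqref{eq:xi}, it gives
\[
\|\nabla\psi(z)-\nabla\psi(z')\|\le2|\xi(z)^\nu-\xi(z')^\nu|+4(1+\kappa)\alpha^\nu\le9\alpha^\nu .
\]
The blocks are orthogonal and $\sum_j\rho_j^{2\nu}\le25/(1-4^{-\nu})$, so the assertion follows.

(ii) We may assume $y\ne0$. Write $N:=N(y)$, $\xi_j:=\xi(y_j,q_j)_+$ and $S:=\sum_j\rho_j^2\|y_j\|\xi_j$. If $\xi_j>0$, then \eqref{eq:blocks} gives
\[
\Bigl\langle\frac{y_j}{\|y_j\|}+\kappa\frac{y_j-q_j}{\|y_j-q_j\|},\,Ay_j\Bigr\rangle\ge(\eta-2\kappa)\rho_j\|y_j\|=2\kappa\rho_j\|y_j\| .
\]
By \eqref{eq:xi}, we also have $\rho_j\xi_j\le2N$, and hence $(\rho_j\xi_j)^\nu\ge\frac12N^{\nu-1}\rho_j\xi_j$. The nonlinear part of $h_q$ therefore contributes at least $\Gamma^2N^{2\nu-2}S$ to $\langle\nabla h_q(t,y),G(y)\rangle$. It remains to prove
\begin{equation}\label{eq:deficit}
\Delta:=N^{2-2\nu}\langle G(y)-G(q),G(y)\rangle\le\Gamma^2S .
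\end{equation}

Let $\sigma:=(N/N(q))^{1-\nu}$ if $q\ne0$, and $\sigma:=1$ if $q=0$. Then
\[
\Delta=\Gamma^2N\bigl(N-\sigma N(q)\bigr)+\langle A(y-\sigma q),Ay\rangle .
\]
The Cauchy--Schwarz inequality and \eqref{eq:blocks} give
\begin{align}
N\bigl(N-\sigma N(q)\bigr)&\le\sum_j\rho_j^2\|y_j\|\bigl(\|y_j\|-\sigma\|q_j\|\bigr),\label{eq:CS}\\
\langle A(y-\sigma q),Ay\rangle&\le4\sum_j\rho_j^2\|y_j\|\,\|y_j-\sigma q_j\| .\notag
\end{align}
Using \eqref{eq:CS} for the summand $4/\kappa$ of $\Gamma^2$, we obtain
\begin{equation}\label{eq:split}
\Delta\le\frac4\kappa\sum_j\rho_j^2\|y_j\|\,\xi(y_j,\sigma q_j)+\frac8{\kappa\nu}\,N\bigl(N-\sigma N(q)\bigr).
\end{equation}
The function $\sigma\mapsto\xi(y_j,\sigma q_j)$ is convex and nonincreasing on $[0,\infty)$.

If $N\ge N(q)$, then $\sigma\ge1$. The sum in \eqref{eq:split} and the right hand side of \eqref{eq:CS} are both at most $S$, which proves \eqref{eq:deficit}.

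If $N<N(q)$, put $\theta:=\ln(N(q)/N)>0$. Then $0<\sigma\le1$ and $1-\sigma\le\theta$. By convexity,
\[
\xi(y_j,\sigma q_j)\le\sigma\xi(y_j,q_j)+(1-\sigma)(1+\kappa)\|y_j\|\le\xi_j+2\theta\|y_j\| .
\]
The sum in \eqref{eq:split} is thus at most $S+2\theta N^2$. On the other hand,
\[
N\bigl(N-\sigma N(q)\bigr)=N^2(1-e^{\nu\theta})\le-\nu\theta N^2 .
\]
The terms with $\theta$ cancel in \eqref{eq:split}, and we get $\Delta\le4S/\kappa\le\Gamma^2S$.
\end{proof}

\begin{theorem}\label{Thm:many}
For every $\nu\in(0,1]$, there is $c=c(\nu)>0$ with the following property. Let $M,D>0$, $K\ge2$, $T\ge0$ and $m\ge K+T+4$, and let $n$ be sufficiently large in terms of $K$ and $T$. For every method with budget $(K,T)$ on $\RR^n$ that uses the weak oracle, there is a problem in $\PP_m(\nu,M,D)$ on which its output $\hat x$ satisfies
\[
\|v(\hat x)\|\ge\frac{c\,MD^\nu}{K^\nu(\ln K)^3},\qquad
u_0(\hat x)\ge\frac{c\,MD^{1+\nu}}{K^\nu(\ln K)^{6/\nu}} .
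\]
In particular, for fixed $\nu,M,D$, a method that guarantees $\ell w_\ell(\hat x)\le\varepsilon$ with the weak oracle and a budget independent of $m$ and $n$ needs $K=\Omega\bigl(\varepsilon^{-\frac1{2\nu}}(\ln\frac1\varepsilon)^{-\frac3\nu}\bigr)$.
\end{theorem}
\begin{proof}
Put $\bar y:=A^{-1}r$. We use the coordinates $x=(t,y-\bar y)$ on $X:=\RR\times Y$, so that the initial point has $t=0$ and $y=\bar y$. Let
\[
V_k:=\RR\times\operatorname{span}_{\RR}\{A\bar y,\ldots,A^k\bar y\}.
\]
If $x\in V_k$, then $y=P(A)\bar y$ for a real polynomial $P$ of degree at most $k$ with $P(0)=1$. Hence $G(y)\in V_{k+1}$. For $k\le2K$, Lemma~\ref{Lem:sector}(ii) also gives $N(y)\ge\|P(A)r\|/2\ge1/6$, so that
\begin{equation}\label{eq:Glarge}
\|G(y)\|\ge\Gamma N(y)^\nu\ge\Gamma/6\qquad\text{on }V_{2K}.
\end{equation}
Let $h_*(t,y):=2h_0(t,y)+\Gamma t/6$, and consider the infinite family $\mathcal H:=\{h_*\}\cup\{h_q\mid q\in Y\}$. Its members are convex and satisfy \eqref{eq:Hol} with $M_0:=2M_1$. Moreover,
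\begin{equation}\label{eq:common}
\langle\nabla h(t,y),G(y)\rangle\ge\|G(y)\|^2\qquad\text{on }V_{2K},\quad\forall h\in\mathcal H .
\end{equation}
For $h_q$ this is Lemma~\ref{Lem:realize}(ii). For $h_*$ the left hand side is at least $2\|G(y)\|^2-(\Gamma/6)\|G(y)\|$, and \eqref{eq:Glarge} applies.

Answer each subproblem call by $G(y)$. Answer each auxiliary call by whether its condition holds for all members of $\mathcal H$. By Lemma~\ref{Lem:rot}, there is an isometry for which all subproblem points and the output are mapped into $V_K$. After the run, select the following objectives from $\mathcal H$:
\begin{itemize}
\item the functions $h_*$, $h_0$ and $h_{\bar y}$;
\item the function $h_y$ for the point of each subproblem call and for the output;
\item for each auxiliary call with a negative answer, one function that violates its condition.
\end{itemize}
These are at most $K+T+4$ functions, and we repeat one of them to have exactly $m$. This finite problem gives the same answers to all auxiliary calls. By \eqref{eq:minnorm}, \eqref{eq:common} and Lemma~\ref{Lem:realize}(i), it satisfies $v=G$ at each subproblem point and at the output. Since the method is deterministic, it makes the same run on this problem. By \eqref{eq:Glarge}, we have $\|v\|\ge\Gamma/6$ at the output.

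Next, we bound the level set $\Omega$. Put $W(y):=\sum_j\rho_j^\nu\|y_j\|^{1+\nu}$. The function $h_0$ is a positive multiple of $W$, with factor at most $2\Gamma^2/\kappa$. Since $\rho_j\|\bar y_j\|\le\|r\|=1$, we have $W(\bar y)\le\sum_j\rho_j^{-1}\le2/\delta\le16K$. For a point of $\Omega$, the objective $h_0$ gives
\[
\delta^\nu\|y\|^{1+\nu}\le W(y)\le W(\bar y)\le2/\delta .
\]
Hence $\|y\|\le16K$ and $\|y-\bar y\|\le32K$. The objective $h_*$ gives $t\le384\,\Gamma K/\kappa$. The convex objective $h_{\bar y}$ gives $\langle G(\bar y),(t,y-\bar y)\rangle\le0$, and therefore $t\ge-64K/\Gamma$. Thus $\Omega$ is compact and lies within distance $D_0:=416\,\Gamma K/\kappa$ of the initial point. This proves Assumption~\ref{Asm}(ii). Assumption~\ref{Asm}(i) follows by minimizing the sum of the objectives over $\{x'\mid F(x')\le F(x)\}$.

To bound $u_0$, start at the output and take $K$ steps of length $\alpha:=(\Gamma/(6M_0))^{1/\nu}$, each in the current direction $-G/\|G\|$. All these points lie in $V_{2K}$. By \eqref{eq:descent}, \eqref{eq:Glarge} and \eqref{eq:common}, each step decreases every objective by at least
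\[
\frac{\Gamma\alpha}6-\frac{M_0\alpha^{1+\nu}}{1+\nu}=\frac\nu{1+\nu}\cdot\frac{\Gamma\alpha}6 .
\]
Hence $u_0\ge\nu K\Gamma\alpha/12$ at the output.

Up to factors that depend only on $\nu$, the numbers $\Gamma$, $M_0$, $D_0$ and $\alpha$ equal $\eta^{-1/2}$, $\eta^{-2}$, $K\eta^{-3/2}$ and $\eta^{3/(2\nu)}$, respectively. At the output, the two ratios in \eqref{eq:scaling} are therefore at least constant multiples of
\[
K^{-\nu}\eta^{\frac{3(1+\nu)}2}\qquad\text{and}\qquad K^{-\nu}\eta^{\frac{3(1+\nu)^2}{2\nu}} .
\]
Since $1/(2\ln K)\le\eta\le1$, the assertion follows.
\end{proof}

\subsection{Comparison with related methods}\label{sec:comparison}

Table~\ref{table:works} places Theorems~\ref{Thm:fixed} and~\ref{Thm:many} next to known upper bounds. The parameters $\nu,M,D$ are fixed, and $\tilde\Omega$ hides a power of $\ln(1/\varepsilon)$.

\begin{table}[htbp]
\centering
\caption{Complexity bounds for convex objectives with $\nu$-H\"older continuous gradients. The lower bounds are for deterministic methods in sufficiently high dimension.}\label{table:works}
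\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|l|l|}\hline
Source & Objectives & Information & Criterion & Complexity\\ \hline\hline
Pelleriti et al.\ \cite{pelleriti2026} & $m=1$ & gradient & $\ell w_\ell\le\varepsilon$ & $O(\varepsilon^{-1/(1+3\nu)})$\\
Miyazaki et al.\ \cite{miyazaki2026} & any $m$ & weak oracle & $\ell w_\ell\le\varepsilon$ & $O(\varepsilon^{-1/(2\nu)})$\\
Theorem~\ref{Thm:fixed} & fixed $m\ge2$ & strong oracle & $\ell w_\ell\le\varepsilon$ & $\Omega(\varepsilon^{-p_m(\nu)})$\\
Theorem~\ref{Thm:many} & growing $m$ & weak oracle & $\ell w_\ell\le\varepsilon$ & $\tilde\Omega(\varepsilon^{-1/(2\nu)})$\\ \hline
Minimax methods \cite{lan2015,zoll2025} & fixed $m$ & all gradients & $u_0\le\varepsilon$ & $O(\varepsilon^{-2/(1+3\nu)})$\\
Theorem~\ref{Thm:fixed} & fixed $m\ge2$ & strong oracle & $u_0\le\varepsilon$ & $\Omega(\varepsilon^{-2p_m(\nu)})$\\
Theorem~\ref{Thm:many} & growing $m$ & weak oracle & $u_0\le\varepsilon$ & $\tilde\Omega(\varepsilon^{-1/\nu})$\\ \hline
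\end{tabular}
\end{table}

\begin{itemize}
\item For $\nu<1$, the exponent $p_m(\nu)$ is strictly increasing in $m$. For $\nu=0.1$ and $m=1,2,3,5$, it is about $0.77$, $1.30$, $1.67$ and $2.10$. Since $\vartheta^m\le1/(1+4m\nu)$, we also have
\[
p_m(\nu)\ge\frac m{1+4m\nu}\ge\frac15\min\Bigl\{m,\frac1\nu\Bigr\}.
\]
An exponent of order $1/\nu$, as in \cite{miyazaki2026}, is therefore unavoidable as soon as $m\ge1/\nu$, even with the strong oracle.

\item The problems themselves do not force this growth. Let $\phi(x):=\max_i(f_i(x)-f_i(x^0))$. Choosing an index that attains $\phi(y)$ shows that $\min_i(f_i(x)-f_i(y))\le\phi(x)-\phi(y)$. Hence $u_0(x)\le\phi(x)-\inf\phi$. By Assumption~\ref{Asm}, the infimum is attained within distance $D$ of $x^0$. Known methods for a maximum of weakly smooth convex functions \cite{lan2015,zoll2025} thus give the fifth row of the table. Its exponent is below $2$, while the exponent $2p_m(\nu)$ in the sixth row tends to $2m$ as $\nu\to0$.

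\item For one objective, even the unaccelerated universal gradient method \cite{nesterov2015} reaches $u_0\le\varepsilon$ in $O(\varepsilon^{-2/(1+\nu)})$ iterations. Theorem~\ref{Thm:many} excludes this rate for the weak oracle and many objectives whenever $\nu<1$. Theorem~\ref{Thm:fixed} excludes it for the strong oracle and two objectives whenever $\nu\le1/4$.

\item The theorems do not cover subproblems that contain function value offsets or a momentum term, such as those of \cite{tanabe2023acc,sonntag2022}. Nor do they cover unbounded rescalings or variable metrics.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

We have shown that, in high dimension, the steepest descent subproblem limits deterministic methods for convex objectives with H\"older continuous gradients. For a fixed number $m$ of objectives, the complexity exponent is at least $p_m(\nu)$, even with the strong oracle. For a growing number of objectives and the weak oracle, the exponent $1/(2\nu)$ of \cite{miyazaki2026} is optimal. For $\nu<1$, recovering the single objective rates thus requires information that the strong oracle withholds, such as the inactive gradients.

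For fixed $m$, we have not determined the optimal exponent. We only know that it lies between $p_m(\nu)$ and $1/(2\nu)$, and at $\nu=1$ Theorem~\ref{Thm:fixed} gives no more than the single objective exponent. We have not proved Theorem~\ref{Thm:many} for the strong oracle, and we do not know whether its logarithmic factor is necessary. Finally, both constructions are linear in one coordinate, so they do not address strongly convex objectives.

\end{document}
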